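\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm, algorithmic}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\title{Noise-Tolerant and Private Learning of Halfspaces in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bun, Carmosino, and Sorrell
that large-margin halfspaces can be learned efficiently, properly, and
privately under random label noise, from a number of samples
independent of the dimension. The learner makes one pass of a
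Perceptron with capped steps, averages the iterates, and adds a single
Gaussian vector. The analysis uses no boosting, dimension reduction,
privacy composition, or uniform convergence, and its sample bound is
at least as good as the original in every term.

Separately, we give a short potential-function proof of the round
bound and privacy guarantee for their boosting algorithm.
\end{abstract}

\section{Introduction}

\subsection{Margins, Label Noise, and Differential Privacy}

A halfspace $x \mapsto \sgn(u \cdot x)$, with $\|u\| = 1$, has
\emph{margin} $\tau$ on a distribution over the unit ball if
$|u \cdot x| \ge \tau$ almost surely. The Perceptron learns such a
halfspace at a cost that depends on $\tau$ but not on the dimension
\citep{Novikoff62}. It is less clear that this remains possible under
\emph{differential privacy} \citep{DMNS06}, since the usual way to
protect a vector is to add noise to all of its coordinates.

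\citet{NUZ20} showed that it does: error $\alpha$ and
$(\epsilon,\delta)$-privacy can be obtained efficiently from
$\tilde{O}(1/(\epsilon\alpha\tau^2))$ samples. They project the data
to a random low-dimensional space, minimize the hinge loss there
privately, and apply a VC bound. \citet{BCS20} added tolerance to
random label noise at rate $O(\alpha\tau)$. They boost a private weak
learner, and their analysis passes through Bregman projections, a
regret bound for zero-sum games, privacy composition, and a
generalization theorem based on either fat-shattering dimension or
privacy.

Another route to this result, up to logarithmic factors, follows from
\citet{WZW25}, who also handle arbitrary outliers and an unknown
margin. It combines the Johnson--Lindenstrauss lemma, the privacy and
convergence analyses of noisy gradient descent, and uniform
convergence. \citet{BMS22} likewise use random projections to obtain
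margin guarantees. \citet{GKMN21} analyze a batch Perceptron that is
noised at every iteration; they require the output itself to have a
large margin, and their sample bound grows with the dimension.

\subsection{Our Contributions}

\paragraph{A Direct Proof for Large-Margin Halfspaces.}
We prove the main learning theorem of \citet{BCS20} from scratch,
apart from standard facts about the Gaussian mechanism. The formal
version is Theorem~\ref{thm:main}.

\begin{theorem}[Informal, Private Learning in One Pass]
\label{thm:informal}
Let $\epsilon \le 1$. There is an $(\epsilon,\delta)$-differentially
private algorithm, running in time $O(nd)$, that learns $\tau$-margin
halfspaces in $\R^d$ to error $\alpha$ with probability $1-\beta$ from
$n = \tilde{O}(1/(\epsilon\alpha\tau^2))$ samples. It outputs a
halfspace and tolerates random label noise at rate $\alpha\tau/32$.
\end{theorem}

The proof has three steps. First, if all Perceptron steps have length
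at most $\lambda$ and are tapered near the margin, then one example
affects the result by at most $2\lambda$. Second, the squared distance
to the target can fall by at most $1$ in total, which bounds the hinge
loss \emph{on the population}. So the average iterate has margin
$\tau/4$ on most of the distribution. Third, that margin absorbs
Gaussian noise of scale nearly $\tau$, in any dimension. We may
therefore take $\lambda \approx \epsilon\tau$, and the pass needs
about $1/(\lambda\alpha\tau)$ examples.

\paragraph{Sources of the Ideas.}
Each step adapts a known technique. The update is a projected variant
of the passive-aggressive rule of \citet{CDKSS06}. Stability through
non-expansive updates is the method of \citet{HRS16}; \citet{WLKCJN17}
and \citet{FKT20} combine it with output perturbation. The second step
is an online-to-batch conversion in the style of \citet{Littlestone89}
and \citet{Zhang05}. That Gaussian output noise harms a linear
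predictor by a dimension-free amount was observed by \citet{JT14} and
developed by \citet{ABGMU22}. Their excess-risk bounds decay as
$n^{-1/2}$, so applying them to the hinge loss costs $1/\alpha^2$
samples. Our contribution is to fit these techniques together so that
they give the whole theorem. In particular, we charge the Gaussian
noise to the margin and not to the hinge loss, which lets its scale be
about $\tau$ instead of $\alpha\tau$.

\paragraph{Private Boosting.}
The booster of \citet{BCS20} is of interest beyond halfspaces. Our
learner does not use it, but Appendix~\ref{sec:boosting} re-proves its
guarantees, with the same constants and without games or regret
bounds.

\section{Preliminaries}

Logarithms are natural, norms are Euclidean, and $r_+ = \max\{r,0\}$.
Let $B$ be the closed unit ball of $\R^d$, and let
$\Pi(w) = w/\max\{1,\|w\|\}$ be the projection onto $B$. Like every
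projection onto a closed convex set, $\Pi$ does not increase
distances.

\subsection{Learning}

Fix a unit vector $u$, a margin $\tau \in (0,1]$, and a distribution
$D$ on $B$ under which $|u \cdot x| \ge \tau$ almost surely.

\begin{definition}[Random Label Noise]
A \emph{sample with noise rate $\eta$} consists of independent pairs
$(x_t,y_t)$, where $x_t \sim D$ and $y_t$ is $\sgn(u \cdot x_t)$,
negated independently with probability $\eta$.
\end{definition}

We work with the \emph{signed examples} $z_t = y_t x_t \in B$. Let
$D_u$ be the law of $\sgn(u \cdot x)\,x$ for $x \sim D$, so that
$u \cdot z \ge \tau$ for $z \sim D_u$. Each $z_t$ is drawn from $D_u$
with probability $1-\eta$, in which case we call it \emph{clean}.
Counting ties as mistakes, the error of the halfspace
$x \mapsto \sgn(w \cdot x)$ against the true labels is
\[
  \err(w) = \Pr_{z \sim D_u}[w \cdot z \le 0].
\]

\subsection{Privacy}

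Samples $S, S' \in (B \times \{\pm 1\})^n$ are \emph{neighbors} if
they agree in all but at most one position. No margin is assumed for
privacy.

\begin{definition}[DP and zCDP]
An algorithm $\cM$ is \emph{$(\epsilon,\delta)$-DP} if
$\Pr[\cM(S) \in E] \le e^\epsilon \Pr[\cM(S') \in E] + \delta$ for all
neighbors $S,S'$ and events $E$. It is \emph{$\rho$-zCDP}
(zero-concentrated differentially private) if, for all neighbors and
all $p > 1$, the order-$p$ R\'enyi divergence of $\cM(S)$ from
$\cM(S')$ is at most $\rho p$.
\end{definition}

\begin{lemma}[Gaussian Mechanism, \citet{BS16}]
\label{lem:gauss}
If $\|f(S) - f(S')\| \le \Delta$ for all neighbors, then
$f(S) + \cN(0,\sigma^2 I_d)$ is $\Delta^2/(2\sigma^2)$-zCDP. Every
$\rho$-zCDP algorithm is
$(\rho + 2\sqrt{\rho\log(1/\delta)},\,\delta)$-DP for every
$\delta \in (0,1)$.
\end{lemma}

\section{A Stable Perceptron}

The deterministic part of the learner is Algorithm~\ref{alg:pass}. We
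prove that it is insensitive to any one example, and then that it is
accurate.

\begin{algorithm}[H]
\caption{Capped Perceptron (\texttt{CapPass})}
\label{alg:pass}
\emph{\textbf{Parameters:}} margin $\tau$; step cap $\lambda \in (0,\tau/4]$\\
\emph{\textbf{Input:}} signed examples $z_1,\dots,z_n \in B$
\begin{algorithmic}
  \STATE $w_1 \gets 0$
  \FOR{$t = 1$ to $n$}
    \STATE $a_t \gets \min\{\lambda,\ (\tau - w_t \cdot z_t)_+\}$
    \STATE $w_{t+1} \gets \Pi(w_t + a_t z_t)$
  \ENDFOR
  \RETURN $\bar{w} = \frac{1}{n}\sum_{t=1}^n w_t$
\end{algorithmic}
\end{algorithm}

\subsection{Short Steps $\implies$ Low Sensitivity}

\begin{lemma}[Sensitivity]
\label{lem:sens}
On neighboring samples, the outputs of \texttt{CapPass} are at
distance at most $2\lambda$.
\end{lemma}

\begin{proof}
The two runs agree until they reach the changed example, and that step
separates them by at most $2\lambda$. In any later step they are at
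points $w,w'$, read the same $z$, and use step sizes $a,a'$. The step
size is a non-increasing, $1$-Lipschitz function of $w \cdot z$, so
$(a-a')\,(w-w')\cdot z \le -(a-a')^2$. Hence
\[
  \|(w + az) - (w' + a'z)\|^2
  \le \|w-w'\|^2 + 2(a-a')\,(w-w')\cdot z + (a-a')^2
  \le \|w-w'\|^2 .
\]
Applying $\Pi$ does not increase the distance either. So corresponding
iterates are always within $2\lambda$, and so are their averages.
\end{proof}

\subsection{Bounded Progress $\implies$ Noise-Tolerant Generalization}

Define the hinge loss and its mean on clean data by
\[
  \ell(w,z) = (3\tau/4 - w \cdot z)_+ ,
  \qquad
  L(w) = \E_{z \sim D_u}[\ell(w,z)] .
\]
The function $L$ is convex, and $0 \le \ell \le 2$ on $B \times B$.

\begin{lemma}[Population Hinge Loss]
\label{lem:hinge}
Run \texttt{CapPass} on a sample with noise rate $\eta$. For every
$\beta \in (0,1)$, with probability at least $1-\beta/2$,
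\[
  L(\bar{w}) \le 12\eta + \frac{1/\lambda + 4\log(2/\beta)}{n}.
\]
\end{lemma}

\begin{proof}
Define the \emph{progress} of step $t$ by
\[
  P_t = \frac{\|w_t-u\|^2 - \|w_{t+1}-u\|^2}{4\lambda},
  \qquad\text{so that}\qquad
  \sum_{t=1}^n P_t \le \frac{1}{4\lambda}.
\]
\emph{Every step has $P_t \ge -1$,} because the distances
$\|w_t-u\|$ and $\|w_{t+1}-u\|$ are at most $2$ and differ by at most
$\lambda$.

\emph{A clean step has $P_t \ge \ell(w_t,z_t)/2$.} Indeed, since
$\Pi(u) = u$ and $u \cdot z_t \ge \tau$,
\[
  4\lambda P_t
  \ge \|w_t-u\|^2 - \|w_t + a_t z_t - u\|^2
  \ge 2a_t\,(\tau - w_t \cdot z_t - a_t/2).
\]
The right side is non-negative by the choice of $a_t$. If
$\ell(w_t,z_t) > 0$, then $a_t = \lambda \le \tau/4$, and the right
side is at least $2\lambda\,\ell(w_t,z_t)$.

Now condition on $z_1,\dots,z_{t-1}$, which determine $w_t$. These two
bounds and the inequality $e^{-r} \le 1 - r/2$ for $r \in [0,1]$ give
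\begin{equation}
\label{eq:mgf}
  \E\left[e^{-P_t} \mid z_1,\dots,z_{t-1}\right]
  \le (1-\eta)\left(1 - \frac{L(w_t)}{4}\right) + e\eta
  \le \exp\left(3\eta - \frac{L(w_t)}{4}\right).
\end{equation}
Applying \eqref{eq:mgf} for $t = n, n-1, \dots, 1$ shows that
$\exp\big(\sum_{t}(L(w_t)/4 - 3\eta - P_t)\big)$ has expectation at
most $1$. By Markov's inequality, with probability at least
$1-\beta/2$,
\[
  \frac{1}{4}\sum_{t=1}^n L(w_t)
  \le 3\eta n + \sum_{t=1}^n P_t + \log(2/\beta)
  \le 3\eta n + \frac{1}{4\lambda} + \log(2/\beta).
\]
By convexity, the left side is at least $nL(\bar{w})/4$.
\end{proof}

\section{Application: Privately Learning Halfspaces}

Given $\alpha,\beta \in (0,1)$ and $\rho > 0$, the learner sets
\[
  \sigma = \frac{\tau}{\sqrt{32\log(16/(\alpha\beta))}},
  \qquad
  \lambda = \min\left\{\tau/4,\ \sigma\sqrt{\rho/2}\right\}.
\]
It computes $\bar{w}$ with \texttt{CapPass}, draws
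$\nu \sim \cN(0,\sigma^2 I_d)$, and outputs the halfspace with normal
vector $\bar{w}+\nu$. This takes $O(nd)$ arithmetic operations.

\begin{theorem}[Private Halfspace Learning with Label Noise]
\label{thm:main}
The learner is $\rho$-zCDP. On a sample with noise rate
$\eta \le \alpha\tau/32$ and size
\[
  n \ge
  \underbrace{\frac{128\sqrt{\log(16/(\alpha\beta))}}{\sqrt{\rho}\,\alpha\tau^2}}_{\text{privacy}}
  +
  \underbrace{\frac{64}{\alpha\tau^2} + \frac{64\log(2/\beta)}{\alpha\tau}}_{\text{accuracy}},
\]
its output has error at most $\alpha$ with probability at least
$1-\beta$. In particular, for $\delta \in (0,1)$ and
$0 < \epsilon \le 3\log(1/\delta)$, taking
$\rho = \epsilon^2/(9\log(1/\delta))$ gives an $(\epsilon,\delta)$-DP
learner with sample complexity
\begin{equation}
\label{eq:ours}
  O\left(
  \frac{\sqrt{\log(1/\delta)\log(16/(\alpha\beta))}}{\epsilon\alpha\tau^2}
  + \frac{1}{\alpha\tau^2} + \frac{\log(2/\beta)}{\alpha\tau}
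  \right).
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:gauss} and~\ref{lem:sens}, the learner is zCDP with
parameter $2\lambda^2/\sigma^2 \le \rho$. For the stated choice of
$\rho$ we have
$\rho + 2\sqrt{\rho\log(1/\delta)} \le \epsilon/3 + 2\epsilon/3$,
which gives $(\epsilon,\delta)$-DP.

For accuracy, note that $(\bar{w}+\nu)\cdot z \le 0$ forces
$\bar{w}\cdot z \le \tau/4$ or $\nu \cdot z \le -\tau/4$. We bound the
mass under $D_u$ of each kind of point.

\begin{description}
\item[Small Margin.] The bound on $n$ implies
$n \ge \frac{16}{\alpha\tau}\big(1/\lambda + 4\log(2/\beta)\big)$. By
Lemma~\ref{lem:hinge}, with probability at least $1-\beta/2$ we have
$L(\bar{w}) \le 3\alpha\tau/8 + \alpha\tau/16 = 7\alpha\tau/16$. A
point with $\bar{w}\cdot z \le \tau/4$ has hinge loss at least
$\tau/2$, so such points then have mass at most $7\alpha/8$.

\item[Large Perturbation.] For fixed $z \in B$, the variable
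$\nu \cdot z$ is a centered Gaussian of variance at most $\sigma^2$.
Exchanging the order of integration,
\[
  \E_\nu \Pr_{z \sim D_u}[\nu \cdot z \le -\tau/4]
  \le e^{-\tau^2/(32\sigma^2)} = \alpha\beta/16 .
\]
By Markov's inequality, with probability at least $1-\beta/2$ such
points have mass at most $\alpha/8$.
\end{description}
With probability at least $1-\beta$ both bounds hold, and
$\err(\bar{w}+\nu) \le \alpha$.
\end{proof}

\paragraph{Comparison of Bounds.}
For $\epsilon \le 1$ (and, without loss of generality,
$\delta \le 1/2$), the bound \eqref{eq:ours} is
$\tilde{O}(1/(\epsilon\alpha\tau^2))$. This proves
Theorem~\ref{thm:informal}, and with it the sample bounds of both
informal theorems of \citet{BCS20}. The formal bound in the arXiv
version of their paper is of order
\[
  \frac{\sqrt{\log(1/\alpha)\log(1/\delta)\log\big(\log(1/\alpha)/(\beta\tau^2)\big)}}{\epsilon\alpha\tau^2}
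  + \frac{\log(1/(\alpha\tau))\log(1/\alpha)}{\alpha^2\tau^2}
  + \frac{\log(1/\beta)}{\alpha\tau}.
\]
For $\alpha,\beta \le 1/e$, each term of \eqref{eq:ours} is at most a
constant times the corresponding term here, and the middle term saves
more than a factor $1/\alpha$. Their learner is also proper and zCDP,
and is analyzed at the same noise rate $\alpha\tau/32$. The range
$\epsilon \le 3\log(1/\delta)$ is the one in which
Lemma~\ref{lem:gauss} justifies their conversion
$\epsilon = 3\sqrt{\rho\log(1/\delta)}$. For larger $\epsilon$, one
can apply Theorem~\ref{thm:main} with $\rho = \epsilon/3$.

\paragraph{Harsher Noise.}
The noise model entered only in \eqref{eq:mgf}, where nothing was
assumed about a noisy example except that it lies in $B$. So
Theorem~\ref{thm:main} still holds if each example is, independently
with probability $\eta$, replaced by any point of
$B \times \{\pm 1\}$ chosen by an adversary who has seen the earlier
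examples but not the later ones.

\appendix

\section{Smooth Boosting via a Potential}
\label{sec:boosting}

This appendix is independent of the rest of the paper. Fix a sample
$(x_i,y_i)_{i \le n}$ with labels $\pm 1$, a density
$\kappa \in (0,1)$, and $\gamma \in (0,1/2]$. A weak learner has
\emph{advantage} $\gamma$ if, given a distribution $\mu$ on $[n]$, it
returns a $[-1,1]$-valued $h$ with
$\sum_i \mu(i)\,y_i h(x_i) \ge 2\gamma$; equivalently,
$\frac12\sum_i \mu(i)\,|h(x_i)-y_i| \le \frac12 - \gamma$.

Put $\theta = \gamma/8$ and $m_t(i) = y_i\sum_{j \le t} h_j(x_i)$. For
$t = 0,1,\dots$, the booster obtains $h_{t+1}$ by calling the weak
learner on
\[
  \mu_{t+1}(i) = \frac{1}{\kappa n}\min\left\{1,\ e^{\,b_t - \theta m_t(i)}\right\},
\]
where $b_t$ is the unique real number for which these weights sum to
$1$. After $T$ rounds it outputs $H = \frac1T\sum_{t \le T} h_t$. This
is \texttt{LazyBregBoost} with learning rate $\gamma/4$: its
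unprojected weights are proportional to $e^{-\theta m_t(i)}$, and its
Bregman projection scales them up and caps them at $1$ until their
total is $\kappa n$ \citep{BHK09}. We need this fact only to identify
the two algorithms.

\begin{theorem}[Guarantees of \texttt{LazyBregBoost}, \citet{BCS20}]
\label{thm:boost}
The booster has the following properties.
\begin{description}
\item[Smoothness:] $\mu_t(i) \le 1/(\kappa n)$ for all $t$ and $i$.
\item[Slickness:] For fixed $h_1,\dots,h_t$, neighboring samples give
distributions $\mu_{t+1},\mu'_{t+1}$ at total variation distance at
most $1/(\kappa n)$.
\item[Good Margin:] If the weak learner has advantage $\gamma$ and
$T \ge 16\log(1/\kappa)/\gamma^2$, then fewer than $\kappa n$ examples
have $y_iH(x_i) \le \gamma$.
\end{description}
\end{theorem}

The function $\psi$ below is the potential of MadaBoost
\citep{DW00,KK09}. Minimizing over a shift turns it into the dual form
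of a capped softmax, which appears in boosting \citep{SS10} and in
private linear programming \citep{ENNV26}.

\begin{proof}
Smoothness holds by definition. For slickness, let the samples differ
at index $i$, and assume by symmetry that $b_t \le b'_t$. Then
$\mu_{t+1}(j) \le \mu'_{t+1}(j)$ for all $j \ne i$, so the distance is
$\sum_j (\mu_{t+1}(j) - \mu'_{t+1}(j))_+ \le \mu_{t+1}(i) \le 1/(\kappa n)$.

For the margin, let $\psi(s) = e^s$ for $s \le 0$ and $\psi(s) = 1+s$
for $s \ge 0$, so that $\psi'(s) = \min\{1,e^s\}$. As a function of
$e^s$, $\psi$ is concave, and its tangent bound gives
\begin{equation}
\label{eq:psi}
  \psi(s+r) \le \psi(s) + \psi'(s)(e^r-1) \le \psi(s) + \psi'(s)(r+r^2)
  \qquad (|r| \le 1).
\end{equation}
The convex function
\[
  F_t(b) = \frac{1}{\kappa n}\sum_{i=1}^n \psi(b - \theta m_t(i)) - b
\]
has derivative zero at $b_t$, so it is minimized there. By
\eqref{eq:psi} and the advantage of $h_t$,
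\[
  F_t(b_t) \le F_t(b_{t-1})
  \le F_{t-1}(b_{t-1}) + \sum_i \mu_t(i)\big(\theta^2 - \theta y_ih_t(x_i)\big)
  \le F_{t-1}(b_{t-1}) + \theta^2 - 2\theta\gamma .
\]
Since $b_0 = \log\kappa$, it follows that
$F_T(b_T) \le 1 + \log(1/\kappa) + T(\theta^2 - 2\theta\gamma)$.

Suppose at least $\kappa n$ examples have $m_T(i) \le \gamma T$.
Because $\psi$ is positive and increasing, and $\psi(s) \ge 1+s$,
\[
  F_T(b_T) \ge \psi(b_T - \theta\gamma T) - b_T \ge 1 - \theta\gamma T .
\]
Together these bounds give
$\log(1/\kappa) \ge T\theta(\gamma-\theta) = 7\gamma^2T/64$,
contradicting the choice of $T$.
\end{proof}

Privacy now follows as in \citet{BCS20}. Suppose the weak learner
satisfies the $\rho$-zCDP divergence bound whenever its two runs
receive neighboring samples and smooth distributions at distance at
most $1/(\kappa n)$. By slickness, each round is $\rho$-zCDP given the
earlier hypotheses. Since zCDP parameters add under adaptive
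composition \citep{BS16}, the booster is $T\rho$-zCDP.

\end{document}
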